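# How well can one do with less? On the Optimal Pair Budget for Empirical $\ell_q$ Loss Estimation/Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey sampling estimates the average of a pairwise loss over $N$ observations from $\bar n$ evaluated pairs, with a variance of order $1/\bar n$. We determine how far this can be improved when the loss is the $\ell_q$ distance between high-dimensional vectors. For all $1\le q\le\infty$ and all budgets between $5N$ and a constant fraction of the pairs, the minimax relative mean squared error is of order
$$\frac1{\bar n}\Big(\frac N{\bar n}\Big)^{\min(1,\,2/q)},$$
with no logarithmic gap. The lower bound covers adaptive procedures, even when they are given a low-dimensional projection of the data as auxiliary information. For $2<q<\infty$, the upper bound rests on a dimension-free rigidity theorem: two bounded point sets whose distances agree on $dN$ random pairs have distance matrices within $O(d^{-1/q})$ of each other in root mean square. The gain carries over to metric learning.

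## 1 Introduction

What does the evaluation of one pair reveal about the pairs left out? Design-based survey theory treats the population as an arbitrary list of numbers, so that an unsampled value is simply unknown. The quadratically many values of a pairwise loss, however, are generated by only $N$ observations, and they constrain one another.

Davy, Clémençon and Laclau [1] recently applied survey sampling to the population of pairs. They identify the optimal Poisson plan given auxiliary information and show that it dominates Poisson sampling of observations. They also bound the price of learning from $\bar n=cN$ pairs by a term of order $1/\sqrt{cN}$. Their motivating example is the $\ell_q$ distance in high dimension, with a low-dimensional projection as auxiliary information. The quantity to be estimated is then
$$\widehat U_N=\frac1{\bar N}\sum_{i<j}A_{ij},\qquad A_{ij}=\|Z_i-Z_j\|_q,\qquad \bar N=\frac{N(N-1)}2, \tag{1}$$
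where $Z_1,\dots,Z_N\in\mathbb R^D$. This paper finds the optimal accuracy for that example. Put
$$\alpha=\min(1,2/q),\qquad \mathcal R_q(N,\bar n)=\frac1{\bar n}\Big(\frac N{\bar n}\Big)^{\alpha}.$$

**Contributions.** (i) (Sec. 3.1) We construct an unbiased estimator of (1) with relative variance $O(\mathcal R_q)$, in any dimension and without any assumption on the data. For every finite $q$, this improves on the optimal Poisson plan by a power of $\bar n/N$. (ii) (Sec. 3.2) We prove that no procedure based on loss evaluations does better. A fixed linear projection does not change the rate, and for $2<q<\infty$ neither does a random one. (iii) (Sec. 4) For losses built on $\ell_q$ distances, $2<q<\infty$, we replace the factor $c^{-1/2}$ in the learning bound of [1] by $c^{-1/2-1/q}$.

**Related work.** Indyk [2] initiated the estimation of the average distance in a metric space from few distance evaluations. Barhum, Goldreich and Shraibman [3] reached relative error $\varepsilon$ with $O(N/\varepsilon^2)$ evaluations, and Chechik, Cohen and Kaplan [4] with $O(N+\varepsilon^{-2})$. To our knowledge, the latter was also the best bound for $\ell_q$ metrics in this model. We lower it to $O(N+N^{2/(q+2)}\varepsilon^{-2q/(q+2)})$ for $2\le q<\infty$. Learning from uniformly sampled pairs is analysed in [5].

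Methods that read the coordinates directly, through stratification [6], Euclidean sketches [3, 7] or algebraic identities [8], belong to a different cost model. Low-rank approximation of distance matrices from few entries is studied in [9], with an error bound that includes that of the best low-rank approximation. Exact rigidity in $\ell_q$ has been studied for generic points in a fixed dimension [10].

Several of our tools are borrowed. The estimator is a difference estimator [11], with the base-point weights of [4] and a budget split between approximation and residual sampling as in Hutch++ [12]. Lemma 2 is the margin argument of [13], applied to the max-norm as in [14]. The ball-growing step comes from [15], and hiding a signal from a linear sketch under Gaussian noise from [16]. The upper bound for $q=\infty$ is that of [4]. For $q\le2$ it follows from Schoenberg's embedding [17] and a trace argument familiar from randomly pivoted Cholesky [18]. The main new material is the lower bounds and the upper bound for $2<q<\infty$, where no such embedding exists.

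## 2 Background and preliminaries

Throughout, $\mathcal I=\{1,\dots,N\}$. The symbols $C$ and $c_q$ denote positive constants that depend only on $q$ and may change from line to line.

### 2.1 Pair budgets and Horvitz–Thompson estimation

A *procedure with budget $\bar n$* selects pairs one after another and observes their exact distances. Each choice may depend on earlier answers and on a random seed. On every dataset, the expected number of evaluations is at most $\bar n$. The *risk* of its output $\widetilde U$ is
$$\sup\ \mathbb E\big[(\widetilde U-\widehat U_N)^2\big]\big/\widehat U_N^2,$$
where the supremum is over datasets in $\mathbb R^D$ with $\widehat U_N>0$. We count loss evaluations only, and make no claim about the time needed to process them.

A Poisson plan includes each pair independently with probability $\bar p_{i,j}$. Its Horvitz–Thompson (HT) estimator weights the sampled losses by $1/(\bar N\bar p_{i,j})$ and has variance
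$$\frac1{\bar N^2}\sum_{i<j}\Big(\frac1{\bar p_{i,j}}-1\Big)A_{ij}^2. \tag{2}$$
More generally, a *linear estimator* has the form $\sum_{(i,j)\in\bar S}\omega_{ij}A_{ij}$, where the sample $\bar S$ and the weights depend only on the seed and on the auxiliary information. This covers HT estimators under any survey plan on pairs or on observations.

### 2.2 The factorization norm

For a real matrix $M$, let $\gamma_2(M)$ be the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over Hilbert space factorizations $M_{ij}=\langle u_i,v_j\rangle$. This is a norm, and it dominates $\|M\|_\infty=\max|M_{ij}|$. If $M$ vanishes outside blocks that share no row and no column, then $\gamma_2(M)$ is the largest norm of a block.

We use Grothendieck's inequality in the following form (see [14]): if $\gamma_2(M)\le\Gamma$, then $M/(2\Gamma)$ is a convex combination of matrices $xy^\top$ with $x,y\in\{-1,1\}^N$.

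## 3 Survey sampling & $\ell_q$ distances

### 3.1 Weighting the sampled pairs *vs* predicting the others

We first record that a better choice of weights cannot beat the rate $1/\bar n$.

**Proposition 1.** *Let $1\le q\le\infty$, $D\ge N$ and $\bar n\le\bar N$.*

*(i) Whatever the auxiliary information, the HT estimator of a Poisson plan with budget $\bar n$ has risk at least $1/\bar n-1/\bar N$.*

*(ii) If the auxiliary information is $W_i=\Pi Z_i$ for a fixed non-injective linear map $\Pi$, every linear estimator with budget $\bar n$ has risk at least $(1-\bar n/\bar N)^2/(4\bar n+4)$.*

To go further, one must use the evaluated distances to predict the others. The next result shows that this is possible however large the dimension is.

**Theorem 1 (Approximate rigidity).** *Let $2<q<\infty$ and let $d\ge1$ be an integer. Let $\nu$ be a probability measure on $\mathcal I$, and let $\Omega$ consist of $dN$ independent pairs with law $\mu=\nu\otimes\nu$. There is an event $\mathcal E$, determined by $\Omega$ and of probability at least $1-e^{-N}$, on which the following holds. For any two datasets, in any dimensions, whose $\ell_q$ distance matrices $A,A'$ coincide on $\Omega$, and any $I\subset\mathcal I$ of diameter at most $b$ for both,*
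$$\int_{I\times I}(A-A')^2\,d\mu\le Cb^2d^{-2/q}.$$

The proof, given in the Appendix, approximates $\|x-y\|_q^q$ within $\epsilon$ by a kernel of factorization norm $O(\epsilon^{1-q/2})$. This controls the $q$-th powers of the distances. Since the $q$-th root is singular at zero, short distances then require a multiscale argument.

**The estimator.** Let $d=\lfloor\bar n/(5N)\rfloor$.

1. Draw two independent uniform indices and evaluate their distances to all points. Let $o$ be the one with the smaller total distance. Put $r_i=A_{io}$, $\bar r=N^{-1}\sum_ir_i$ and $\nu_i=(\bar r+r_i)/(2N\bar r)$. If $\bar r=0$, all distances vanish and we are done.
2. Build a symmetric prediction $A'$ of $A$ from at most $dN$ evaluations. For $2<q<\infty$, evaluate a sample $\Omega$ as in Theorem 1, and let $A'$ be the distance matrix of any dataset consistent with all answers so far. The other values of $q$ are treated in Appendix A.3.
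3. Draw a fresh Poisson sample $\bar S$ with $\bar p_{i,j}=\min(1,2dN\nu_i\nu_j)$ and return
$$\check U=\frac1{\bar N}\sum_{i<j}A'_{ij}+\frac1{\bar N}\sum_{(i,j)\in\bar S}\frac{A_{ij}-A'_{ij}}{\bar p_{i,j}}. \tag{3}$$

**Theorem 2 (Upper bound).** *Let $1\le q\le\infty$ and $5N\le\bar n\le\bar N$. The procedure above has budget $\bar n$. On every dataset, in every dimension,*
$$\mathbb E[\check U]=\widehat U_N,\qquad \operatorname{Var}(\check U)\le C\,\mathcal R_q(N,\bar n)\,\widehat U_N^2 .$$

In the superpopulation model of [1], this variance adds to $\operatorname{Var}(\widehat U_N)$, which is typically of order $1/N$. With $\bar n=cN$, the variance added by sampling thus falls from order $1/(cN)$ to order $1/(c^{1+\alpha}N)$.

### 3.2 A matching lower bound

**Theorem 3 (Lower bound).** *Let $1\le q\le\infty$ and $N\le\bar n\le2^{-11}N^2$. Every procedure with budget $\bar n$ has risk at least $c_q\,\mathcal R_q(N,\bar n)$ in each of the following situations.*

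*(a) There is no auxiliary information and $D\ge100\bar n$.*

*(b) The procedure observes all $W_i=\Pi Z_i$ for a fixed linear map $\Pi:\mathbb R^D\to\mathbb R^{k_0}$, and $D\ge100(k_0+1)\bar n$.*

*(c) We have $2<q<\infty$, the procedure draws such a map $\Pi$ from any distribution, independently of the data, and observes all $W_i$, and $D$ is large enough in terms of $q,N,k_0$.*

Part (c) fails for $q=2$, where a Gaussian projection with large $k_0$ nearly preserves all distances whatever $D$ is. The construction used for $2<q<\infty$ also shows that the rate in Theorem 1 is optimal (Remark 1).

Theorems 2 and 3 determine, up to constants, the budget needed for a relative root mean squared error $\varepsilon\in[1/N,\,c_q/\sqrt N]$.

| Distance | Optimal budget | At $\varepsilon=1/N$ |
|---|---|---|
| $1\le q\le2$ | $\sqrt N/\varepsilon$ | $N^{3/2}$ |
| $2<q<\infty$ | $N^{2/(q+2)}\varepsilon^{-2q/(q+2)}$ | $N^{2-2/(q+2)}$ |
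| $q=\infty$ | $\varepsilon^{-2}$ | $N^2$ |

## 4 Pairwise learning based on predicted pairs

The event in Theorem 1 does not depend on the dataset, so a single sample serves a whole family of embeddings. Let $2<q<\infty$ and consider metric learning losses
$$\ell_\theta(Z_i,Z_j)=\psi_{ij}\big(\|f_\theta(Z_i)-f_\theta(Z_j)\|_q\big),\qquad\theta\in\Theta,$$
under the following assumptions.

- **(A1)** The range of each $f_\theta$ has $\ell_q$ diameter at most $1$.
- **(A2)** Each $\psi_{ij}:[0,1]\to[0,1]$ is 1-Lipschitz and is determined by the known labels of the two observations, as for hinge and contrastive losses.
- **(A3)** The loss is $L$-Lipschitz in $\theta$.

Let $2\le c\le(N-1)/2$ and $d=\lfloor c/2\rfloor$. Draw $\Omega$ with $\nu$ uniform, and independently draw $\bar S$ with $\bar p_{i,j}=dN/\bar N$. This design is non-adaptive and has expected size at most $cN$. For each $\theta$, evaluate the embedded distances on it, and complete those on $\Omega$ by a consistent dataset of diameter at most $1$, chosen measurably. Define $\check U(\theta)$ by (3), with $\psi_{ij}$ applied to both $A_{ij}$ and $A'_{ij}$. Write $\widehat U_N(\theta)$ for the average loss over all pairs.

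**Theorem 4 (Uniform deviation).** *Let $\Theta_\eta$ be a finite $\eta$-net of $\Theta$, let $\delta\in(0,1)$ and put $\Lambda=\log(2|\Theta_\eta|/\delta)$. Given the data, with probability at least $1-\delta-e^{-N}$,*
$$\max_{\theta\in\Theta_\eta}\big|\check U(\theta)-\widehat U_N(\theta)\big|\le\frac{C}{c^{1/2+1/q}}\sqrt{\frac\Lambda N}+\frac{C\Lambda}{cN}.$$

**Corollary 1 (Excess risk).** *Suppose the observations are i.i.d. Let $U(\theta)=\mathbb E[\ell_\theta(Z_1,Z_2)]$ and let $\check\theta$ minimize $\check U$ over $\Theta_\eta$. With probability at least $1-2\delta-e^{-N}$,*
$$U(\check\theta)-\inf_\Theta U\le\Big(\frac{C}{c^{1/2+1/q}}+3\Big)\sqrt{\frac\Lambda N}+\frac{C\Lambda}{cN}+L\eta .$$

The corresponding factor in [1, Corollary 1], stated for general Lipschitz losses, is $C_1/\sqrt c+C_2$.

## 5 Conclusion & perspectives

For $\ell_q$ distances, the variance of survey estimators can be divided by $(\bar n/N)^{\min(1,2/q)}$, and in the worst case by no more. The gain comes from predicting the unsampled distances. Reweighting with a fixed projection cannot provide it.

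Three questions remain open. Our estimator saves evaluations but forms an $N\times N$ matrix, and we do not know how to run it in time close to $\bar n$ for $2<q<\infty$. The lower bound for these $q$ uses dimension of order $\bar n$, which is perhaps much more than necessary. Finally, our lower bounds concern estimation, so the best dependence on $c$ of the excess risk itself is undetermined.

## Appendix A. Technical proofs

The proofs follow the order of the statements.

### A.1 Proof of Proposition 1

(i) Take $Z_i=e_i$, so that all distances are equal. In (2), the Cauchy–Schwarz inequality gives $\sum1/\bar p_{i,j}\ge\bar N^2/\bar n$.

(ii) Take $v\in\ker\Pi$ with $\|v\|_q=1$, and $Z_i=\xi_iv/2$ with independent uniform signs $\xi_i$. Then $A_{ij}=(1-\xi_i\xi_j)/2$, $\widehat U_N\le1$, and the design is independent of $\xi$. Put $a_{ij}=\omega_{ij}\mathbb I\{(i,j)\in\bar S\}-1/\bar N$, $s=|\bar S|$ and $x=\sum_{\bar S}a_{ij}$. The products $\xi_i\xi_j$ are centred and orthonormal. Given the design, the mean squared error is therefore
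$$\frac14\Big[\Big(\sum a_{ij}\Big)^2+\sum a_{ij}^2\Big]\ge\frac14\Big[\Big(x-1+\frac s{\bar N}\Big)^2+\frac{x^2}s\Big]\ge\frac{(1-s/\bar N)^2}{4(s+1)},$$
with $0/0=0$. The last expression is convex and decreasing on $[0,\bar N]$, so Jensen's inequality applies. The error vanishes when $\widehat U_N=0$, hence the bound holds for the risk. ∎

### A.2 Proof of Theorem 1

In this subsection $2<q<\infty$.

**Lemma 1 (Approximate factorization).** *There is $K=K(q)\ge1$ with the following property. For all $D$ and $\epsilon\in(0,1]$, there are maps $u,v$ from $\mathbb R^D$ to a Hilbert space such that, for all $x,y$,*
$$\|u(x)\|^2,\ \|v(x)\|^2\le K\epsilon^{1-q/2}\|x\|_q^q,$$
$$\Big|\,\|x-y\|_q^q-\|x\|_q^q-\|y\|_q^q-\langle u(x),v(y)\rangle\Big|\le K\epsilon\big(\|x\|_q^q+\|y\|_q^q\big).$$

*Proof.* Taking direct sums over coordinates reduces the claim to $D=1$. Set $u(0)=v(0)=0$. For $xy\ne0$, let $s=\operatorname{sgn}(xy)$ and $t=\log|x/y|$. Then
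$$|x-y|^q-|x|^q-|y|^q=|xy|^{q/2}g_s(t),\qquad g_s(t)=e^{q|t|/2}h_s(e^{-|t|}),$$
where $h_s(z)=(1-sz)^q-1-z^q$. Since $h_s\in C^1[0,1]$ and $h_s(0)=0$, we have $|g_s(t)|+|g_s'(t)|\le Ce^{(q/2-1)|t|}$.

Let $T=\log(1/\epsilon)$. Let $\chi$ equal $1$ on $[-T,T]$, vanish outside $[-T-1,T+1]$, and be affine in between. Write $\chi g_s=f_0+sf_1$. The functions $f_0,f_1$ are real and even, and $\|f_a\|_2+\|f_a'\|_2\le C\epsilon^{1-q/2}$ because $q>2$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$f_a(t)=\int\hat f_a(\xi)e^{\mathrm i\xi t}\,d\xi,\qquad \hat f_a\text{ real},\qquad \int|\hat f_a|\le C\epsilon^{1-q/2}.$$
Regard the complex space $L_2(\{0,1\}\times\mathbb R)$ as a real Hilbert space, and define the modulated Mazur maps
$$u(x)(a,\xi)=\operatorname{sgn}(x)^a|x|^{q/2+\mathrm i\xi}|\hat f_a(\xi)|^{1/2},\qquad v(x)(a,\xi)=\operatorname{sgn}(\hat f_a(\xi))\,u(x)(a,\xi).$$
The norm bounds hold, and $\langle u(x),v(y)\rangle=|xy|^{q/2}\chi(t)g_s(t)$. The error vanishes unless $|t|>T$. In that case it is at most
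$$C\max(|x|,|y|)^{q-1}\min(|x|,|y|)\le C\epsilon\max(|x|,|y|)^q.\qquad∎$$

Let $\varphi(x)=x\log(e/x)$ for $0<x\le1$, and $\varphi(x)=1$ for $x>1$.

**Lemma 2 (Margin bound).** *There is an event $\mathcal E$ of probability at least $1-e^{-N}$ on which, for all $\Gamma>0$, every matrix $M$ with $\gamma_2(M)\le\Gamma$ and $|M|\le1$ on $\Omega$ satisfies $\mu(|M|\ge3)\le C\varphi(\Gamma^2/d)$.*

*Proof.* Let $\hat\mu$ be the empirical measure of $\Omega$. For a fixed set $S$ of pairs, $\mathbb E\,e^{-dN\hat\mu(S)}\le e^{-dN\mu(S)/2}$. By Markov's inequality,
$$\mu(S)\le2\hat\mu(S)+8T/d \tag{4}$$
fails with probability at most $e^{-4NT}$. Let $\mathcal E$ be the event that (4) holds for all integers $T\ge1$ and all sets $S=\{|R_1+\dots+R_T|>h\}$, where the $R_t$ are rank-one sign matrices and $0\le h<T$. For each $T$ there are at most $T4^{NT}$ such sets, and $\sum_TT(4e^{-4})^{NT}\le e^{-N}$.

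The claim is trivial unless $\Gamma\ge3$ and $x=\Gamma^2/d<1$. By Grothendieck's inequality, $M=2\Gamma\,\mathbb E[R]$ for a random rank-one sign matrix $R$. Let $M_T$ be the average of $T$ independent copies of $2\Gamma R$. By Hoeffding's inequality, each entry of $M_T-M$ has modulus at least $1$ with probability at most $\zeta=2e^{-T/(8\Gamma^2)}$. Apply (4) to $S=\{|M_T|>2\}$ and average over $M_T$. This gives
$$\mu(|M|\ge3)-\zeta\le2\zeta+8T/d.$$
The choice $T=\lceil8\Gamma^2\log(1/x)\rceil$ concludes the proof. ∎

From now on we work on $\mathcal E$, with distance matrices $A,A'$ that coincide on $\Omega$. Put $F_{ij}=(A'_{ij})^q-A_{ij}^q$, $p=1+q/2\in(2,q)$ and $\tau_d=\log(ed)/d$. When $A_{ij}>0$,
$$|A'_{ij}-A_{ij}|\le|F_{ij}|/A_{ij}^{q-1}. \tag{5}$$

**Lemma 3 (Rigidity of $q$-th powers).** *The bound $\|F\,\mathbb I_Q\|_{L_p(\mu)}\le Cab^{q-1}d^{-1/q}$ holds in each of the following cases.*

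*(i) $a=b>0$ and $Q=\bigcup_hV_h\times V_h$, where the $V_h$ are disjoint and have diameter at most $b$ for both $A$ and $A'$.*

*(ii) $0<a\le b$, there is an index $o$ with $A_{io}=A'_{io}=r_i$ for all $i$, and $Q=\{i:r_i\le a\}\times\{j:r_j\le b\}$.*

*Proof.* Apply Lemma 1 to both datasets. In case (i), do so on each $V_h$, with the origin at one of its points. In case (ii), place the origin at $o$. The terms $\|x\|_q^q$ and $\|y\|_q^q$ contribute a matrix with $\gamma_2\le2b^q$ in case (i), and they cancel in case (ii). For each $\epsilon\in(0,1]$ we thus obtain a matrix $M$ with
$$\|F\,\mathbb I_Q-M\|_\infty\le4K\epsilon b^q,\qquad\gamma_2(M)\le4K\epsilon^{1-q/2}(ab)^{q/2}.$$
Since $F=0$ on $\Omega$, Lemma 2 applies to $M/(4K\epsilon b^q)$ with $\Gamma^2=(a/(\epsilon b))^q$. Writing $t=16K\epsilon b^q$ and $t_0=16Kab^{q-1}d^{-1/q}$, we get
$$\mu(|F\,\mathbb I_Q|\ge t)\le C\varphi\big((t_0/t)^q\big)\qquad\text{for }0<t\le16Kb^q.$$
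For larger $t$ the left side is zero, because $\epsilon=1$ gives $\|F\,\mathbb I_Q\|_\infty\le8Kb^q$. Since $p<q$, integrating against $pt^{p-1}dt$ gives at most $Ct_0^p$. ∎

To use Lemma 3 at small scales, we need clusters of the first dataset to remain clusters in the second.

**Lemma 4 (Stability of clusters).** *Let $V_1,V_2,\dots$ be disjoint sets of $A$-diameter at most $\Delta$. There are subsets $V_h^*\subset V_h$, possibly empty, of $A'$-diameter at most $8\Delta$, such that $\sum_h\mu\big(V_h^2\setminus(V_h^*)^2\big)\le C\tau_d$.*

*Proof.* Let $\rho_h$ be the least radius of a closed $A'$-ball that is centred in $V_h$ and contains at least half of its $\nu$-mass. Let $X_h$ and $Y_h$ be the sets of points of $V_h$ within $A'$-distance $\rho_h$ and $\rho_h+\Delta$, respectively, of the centre of such a ball.

A sampled pair in $V_h^2$ has $A'=A\le\Delta$, so no sampled pair lies in $\bigcup_hX_h\times(V_h\setminus Y_h)$. Apply Lemma 2 to three times the indicator of this union. We get
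$$\sum_h\mu(V_h^2\setminus Y_h^2)\le4\sum_h\nu(X_h)\,\nu(V_h\setminus Y_h)\le C\tau_d. \tag{6}$$
If $\rho_h\le3\Delta$, take $V_h^*=Y_h$. Otherwise call $h$ *wide* and take $V_h^*=\emptyset$. It remains to bound the sum of $\nu(V_h)^2$ over wide $h$.

For wide $h$, the set $Y_h$ lies in an $A'$-ball of radius $2\rho_h$. Lemma 1 with $\epsilon=1/(9K2^{q+1})$ approximates $(A'/\rho_h)^q$ on $Y_h^2$, within $1/9$, by a matrix with $\gamma_2\le C$. Assemble these blocks into one matrix $M$, equal to zero elsewhere. Then $|M|\le3^{-q}+1/9\le2/9$ on $\Omega$, whereas $M\ge8/9$ on $Y_h^2\cap\{A'\ge\rho_h\}$. Lemma 2 applied to $9M/2$ yields
$$\sum_{h\text{ wide}}\mu\big(Y_h^2\cap\{A'\ge\rho_h\}\big)\le C\tau_d. \tag{7}$$
By minimality of $\rho_h$, every $i\in V_h$ satisfies $\nu\{j\in V_h:A'_{ij}\ge\rho_h\}\ge\nu(V_h)/2$. Hence $\frac12\sum_{h\text{ wide}}\nu(V_h)^2$ is at most the sum of the left sides of (6) and (7). ∎

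*End of the proof of Theorem 1.* Rescale so that $b=1$, and restrict all indices to $I$. Let $S=\lceil\log_2d\rceil$, $\delta_s=2^{-s}$ and $\lambda=2q/(1-2/p)$. Partition $I^2$ into
$$G_s=\{\delta_s/2<A\le\delta_s\}\quad(0\le s<S),\qquad G_S=\{A\le\delta_S\}.$$
Fix $s$. Call $i$ *light* if $\nu\{j:A_{ij}\le\delta_s\}<2^{-\lambda s}$, and *heavy* otherwise. A pair $(i,j)\in G_s$ is called light or heavy according to $i$.

**Light pairs.** Their mass is at most $2^{-\lambda s}$. By Hölder's inequality and Lemma 3(i) with $Q=I^2$, they contribute at most $2^{-\lambda s(1-2/p)}Cd^{-2/q}=C\delta_s^{2q}d^{-2/q}$ to $\int F^2d\mu$.

**Heavy pairs.** In this paragraph, distances refer to $A$. Let $X$ be a maximal set of heavy points at mutual distances greater than $2\delta_s$. Their $\delta_s$-balls are disjoint, so $|X|\le2^{\lambda s}$. Both ends of a heavy pair lie within $3\delta_s$ of a common point of $X$.

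We split $X$ into clusters, in phases. At the start of a phase, let $Y$ be the set of points not yet clustered. Pick $x\in Y$, and let $Y(t)$ be the set of points of $Y$ within $6t\delta_s$ of $x$. Take the least integer $t\ge0$ with $|Y(t+1)|\le2|Y(t)|$. Then $2^t\le|X|$, so $t\le\lambda s$. Make $Y(t)$ a cluster, delete $Y(t+1)$ from $Y$, and repeat until $Y$ is empty.

Each phase clusters at least half of the remaining points, so there are at most $\lambda s+1$ phases. Clusters from the same phase are more than $6\delta_s$ apart. Their $3\delta_s$-neighbourhoods are therefore disjoint, and each has diameter at most $\Delta_s=(12\lambda s+6)\delta_s$. Every heavy pair lies within one such neighbourhood.

Apply Lemma 4 to the neighbourhoods of each phase. Outside an exceptional set $E_s$ of mass at most $C(1+s)\tau_d$, every heavy pair then lies in a block of diameter at most $8\Delta_s$ for both $A$ and $A'$. Applying Lemma 3(i) once per phase and adding the light pairs, we get
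$$\int_{G_s\setminus E_s}F^2\,d\mu\le C(1+s)^{2q+1}\delta_s^{2q}d^{-2/q}.$$

**Summation.** For $s<S$, inequality (5) gives
$$\int_{G_s\setminus E_s}(A-A')^2\,d\mu\le C(1+s)^{2q+1}4^{-s}d^{-2/q},$$
and these bounds sum to at most $Cd^{-2/q}$. On the heavy pairs of $G_S\setminus E_S$ we have $|A-A'|\le8\Delta_S\le C\tau_d$. The light pairs of $G_S$ and the sets $E_s$ have total mass at most $1/d+C(1+S)^2\tau_d$, and $|A-A'|\le1$ on them. These last contributions total at most $C\log^3(ed)/d$, which is at most $Cd^{-2/q}$ since $q>2$. ∎

### A.3 Proof of Theorem 2

The expected number of evaluations is at most $2N+2dN\le\bar n$, and $d\ge\bar n/(10N)$. Given Steps 1 and 2, the estimator (3) is unbiased. The quantity $\bar r$ is the minimum of two independent non-negative variables with mean at most $\widehat U_N$. Its square is at most their product, so $\mathbb E[\bar r^2]\le\widehat U_N^2$.

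Condition on Step 1 and rescale so that $\bar r=1$. Put $w_i=1+r_i=2N\nu_i$. By (2), applied to $A-A'$, the variance given Step 2 is at most
$$\frac1{4dN\bar N^2}\sum_{i,j}\frac{(A_{ij}-A'_{ij})^2}{\nu_i\nu_j}\le\frac{64\,\Xi}{dN},\qquad\text{where }\ \Xi=\int\Big(\frac{A_{ij}-A'_{ij}}{w_iw_j}\Big)^2d\mu(i,j).$$
It therefore suffices to prove that $\mathbb E[\Xi]\le Cd^{-\alpha}$. Whenever $|r_i-r_j|\le A'_{ij}\le r_i+r_j$, the triangle inequality gives
$$|A_{ij}-A'_{ij}|\le2\min(r_i,r_j)\le w_iw_j. \tag{8}$$

**The case $2<q<\infty$.** By (8), $\Xi\le1$. Since $e^{-N}\le1/d$, we may assume that $\mathcal E$ holds. For $a\in\{2,4,8,\dots\}$, let $I_a=\{i:a/2\le w_i<a\}$. By symmetry, it suffices to consider the blocks $I_a\times I_b$ with $a\le b$. On such a block, $w_iw_j\ge ab/4$.

If $b\le2a$, apply Theorem 1 to $\{i:r_i\le b\}$, which has diameter at most $2b\le4a$ for both matrices. If $b\ge4a$, then $A_{ij}\ge w_j-w_i\ge b/4$ on the block, and we apply (5) and Lemma 3(ii). In both cases,
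$$\int_{I_a\times I_b}(A-A')^2\,d\mu\le Ca^2d^{-2/q}.$$
Hence $\Xi\le Cd^{-2/q}\sum_{a\le b}b^{-2}\le Cd^{-2/q}$, the sum being over powers of two.

**The case $q=\infty$.** Take $A'_{ij}=r_i+r_j$. Then $\Xi\le1$ by (8).

**The case $1\le q\le2$.** By Schoenberg's theorem [17], $\|x-y\|_q$ is a squared Hilbert space distance. Hence there are vectors $\phi_i$ with
$$r_i+r_j-A_{ij}=2w_iw_j\langle\phi_i,\phi_j\rangle,\qquad\|\phi_i\|^2=r_i/w_i^2\le1/4.$$
Draw $l_1,\dots,l_d$ independently from $\nu$ and evaluate their distances to all points. Let $P_t$ be the orthogonal projection onto the span of $\phi_{l_1},\dots,\phi_{l_t}$. The answers determine the matrix
$$A^{(t)}_{ij}=r_i+r_j-2w_iw_j\langle P_t\phi_i,P_t\phi_j\rangle.$$
With $\phi_i^t=\phi_i-P_t\phi_i$, its error is $\Xi_t=4\int\langle\phi_i^t,\phi_j^t\rangle^2d\mu$. Since $\|\phi^t_{l_{t+1}}\|^2\le1/4$,
$$\|\phi_i^t\|^2-\|\phi_i^{t+1}\|^2\ge4\langle\phi_i^t,\phi^t_{l_{t+1}}\rangle^2 .$$
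Integrating in $i$, taking expectations and summing over $t$ gives $\sum_{t<d}\mathbb E[\Xi_t]\le1/4$. We take $A'=A^{(t)}$ with $t$ uniform in $\{0,\dots,d-1\}$, so that $\mathbb E[\Xi]\le1/(4d)$. ∎

### A.4 Proof of Theorem 3

We may assume that no pair is evaluated twice. Put
$$n_0=\lfloor N/16\rfloor,\qquad k=\lceil16\bar n/n_0\rceil,\qquad m=\lfloor(N-n_0)/k\rfloor.$$
The hypotheses give $n_0\ge N/32$, $k\le513\bar n/N<N/3$ and $m\ge N/(2k)\ge8n_0/k$.

The dataset consists of $n_0$ random *free points* and $N-n_0$ *anchors*. The anchors are split into $k$ known groups of sizes $m_g\ge m$. In part (a), all distances will be at most $C$. It therefore suffices to show that the mean squared error, averaged over the dataset, is at least $c_q/(Nk^{1+\alpha})$.

**Part (a), $2<q<\infty$.** Let $\sigma_{ig}$, for $i\le n_0$ and $g\le k$, be independent uniform signs. We build a dataset in which each evaluation reveals at most one of them.

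Let $h_1,\dots,h_{n_0}$ be distinct rows of a Hadamard matrix of order less than $2n_0$, scaled so that $\|h_i\|_q=1$. Then $\|h_i-h_{i'}\|_q^q=2^{q-1}$ for $i\ne i'$. Since $q>2$, we may define $\kappa>0$ by $\kappa^q=2^q/(2^{q-1}-2)$. Place the anchors of group $g$ at $(e_g;0)$, with $e_g\in\mathbb R^k$, and the $i$-th free point at
$$x_i=k^{-1/q}\Big((\sigma_{ig})_{g\le k}\ ;\ \big(\kappa\,\mathbb I\{\sigma_{ig}=1\}h_i,\ \kappa\,\mathbb I\{\sigma_{ig}=-1\}h_i\big)_{g\le k}\Big).$$
The dimension is at most $5kn_0\le100\bar n$.

For $i\ne i'$, the index $g$ contributes $2^{q-1}\kappa^q/k$ to $\|x_i-x_{i'}\|_q^q$ if $\sigma_{ig}=\sigma_{i'g}$, and $(2^q+2\kappa^q)/k$ otherwise. These two numbers are equal by the choice of $\kappa$. Distances between free points therefore do not depend on $\sigma$. Between the free point $i$ and an anchor of group $g$, the $q$-th power of the distance is
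$$\kappa^q+1-1/k+(1-\sigma_{ig}k^{-1/q})^q.$$
Its two possible values are at most $C$ and differ by at least $2k^{-1/q}$. The two possible distances thus differ by at least $c_qk^{-1/q}$, and
$$\widehat U_N=\text{const}-\sum_{i,g}\beta_{ig}\sigma_{ig},\qquad\beta_{ig}\ge c_q\,mk^{-1/q}/\bar N. \tag{9}$$
Given the seed and the answers, the unrevealed signs are independent and uniform. Their expected number is at least $n_0k-\bar n\ge n_0k/2$. The mean squared error is at least the expected conditional variance of (9), hence at least
$$\frac{n_0k}2\min_{i,g}\beta_{ig}^2\ge\frac{c_q}{Nk^{1+2/q}}. \tag{10}$$
We note for part (c) that the same argument works with budget $2\bar n$, and with the distances replaced by $(A_{ij}^q+T_i+T_j)^{1/q}$ for any known numbers $T_i\in[0,2^q]$.

**Remark 1.** Let $\Omega$ be any set of $\bar n=dN$ pairs, with $d\le2^{-11}N$. Flipping all signs that $\Omega$ does not reveal preserves the distances on $\Omega$. It changes a constant fraction of all distances by at least $c_qd^{-1/q}$. So Theorem 1 is sharp for uniform $\nu$, however the pairs are chosen.

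**Part (a), $q=\infty$.** Put the free point $i$ at distance $(3-\sigma_{ig})/2$ from the anchors of group $g$, and all other pairs at distance $1$. This is a metric, so it embeds isometrically in $(\mathbb R^N,\|\cdot\|_\infty)$. Then (9) and (10) hold with $1/q=0$.

**Part (a), $1\le q\le2$.** Place the anchors of group $g$ at $e_g\in\mathbb R^k$. Place the $i$-th free point at $\sigma_ie_{g_i}$, with all axes $g_i$ and signs $\sigma_i$ independent and uniform. Points on different axes are at distance $2^{1/q}$. Points on the same axis, with signs $\sigma$ and $\sigma'$, are at distance $1-\sigma\sigma'$. Say that $i$ is *hit* if it is evaluated against a point on its own axis. Let $Q_i$ be the number of evaluations involving $i$.

Fix the seed and all points other than $i$. Run the procedure with the answer $2^{1/q}$ to every evaluation involving $i$, and let $t$ be the number of distinct axes against which $i$ is tested. The true run agrees with this one until $i$ is hit, so $i$ is hit with probability $t/k$. If $g_i$ is the $s$-th axis tested, then $Q_i\ge s$. If it is never tested, then $Q_i\ge t$. The conditional mean of $Q_i$ is thus at least $t/2$. It follows that the expected number of hit points is at most
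$$\frac2k\sum_i\mathbb E[Q_i]\le\frac{4\bar n}k\le\frac{n_0}4 .$$
Call $i$ *crowded* if more than $m/2$ other free points share its axis. By Markov's inequality, this has probability at most $2n_0/(km)\le1/4$. On average, at least $n_0/2$ free points are therefore neither hit nor crowded.

Condition on the seed, all axes, the set of hit points and their signs. This determines the output and leaves the other signs independent and uniform. As a function of those signs, $\bar N\widehat U_N$ is a multilinear polynomial in which the monomial $\sigma_i$ has coefficient
$$-m_{g_i}-\sum_{i'\text{ hit},\ g_{i'}=g_i}\sigma_{i'}.$$
This has modulus at least $m/2$ unless $i$ is crowded. By orthogonality of the monomials, the expected conditional variance of $\widehat U_N$ is at least $(n_0/2)(m/2)^2/\bar N^2\ge c_q/(Nk^2)$.

**Part (b).** Split the coordinates into blocks of size $k_0+1$. Each block supports a unit vector of $\ker\Pi$. These vectors have disjoint supports, so $\ker\Pi$ contains an isometric copy of the space used in part (a). On this copy, all $W_i$ vanish.

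**Part (c).** Regard $\Pi$ as part of the seed. Fix $N,\bar n,k_0$ and let $D\to\infty$. All estimates below are uniform in the procedure.

Let $(x_i)_{i\le N}$ be the dataset of part (a), anchors included. Using a uniformly random permutation of the coordinates, choose the following disjoint sets: a set $J_0$ that carries the $x_i$ and, for each $i$, one coordinate $j_i$ and a block $J_i$ of $B=\lfloor D/(2N)\rfloor$ coordinates. Put
$$Z_i=x_i+t_ie_{j_i}+G_i .$$
Here the $t_i$ are uniform on $[1,2]$, and $G_i$ has $\mathcal N(0,s^2)$ entries on $J_i$, with $s=B^{-1/4-1/(2q)}$. All these variables are independent. Since $q>2$, we have $B^{-1/2}=o(s)$ and $\|G_i\|_q=O_{\mathbb P}(sB^{1/q})=o_{\mathbb P}(1)$. Moreover, for $i\neq j$,
$$\|Z_i-Z_j\|_q^q=\|x_i-x_j\|_q^q+T_i+T_j,\qquad T_i=t_i^q+\|G_i\|_q^q.$$
The output, the number of evaluations and $\widehat U_N$ are therefore functions of $(\text{seed},\sigma,W,T)$.

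Let $j\in J_0\cup\{j_i\}$. Let $P$ be the orthogonal projection onto the row space of the submatrix of $\Pi$ with columns $J_i\cup\{j\}$. By exchangeability, $\mathbb E[P_{jj}]\le k_0/(B+1)$. Since $e_j-Pe_j\in\ker\Pi$, whenever $P_{jj}<1$ there is a vector $y$ supported on $J_i$ with
$$\Pi y=\Pi e_j,\qquad\|y\|_2^2=P_{jj}/(1-P_{jj}).$$
With probability $1-o(1)$, we thus have linear maps $Y_i:\mathbb R^{J_0\cup\{j_i\}}\to\mathbb R^{J_i}$ of Euclidean operator norm $o(s)$, such that $\Pi Y_iz=\Pi z$. They depend only on $\Pi$ and the permutation.

Replace $G_i$ by $G_i-Y_i(x_i+t_ie_{j_i})$. This shifts a Gaussian vector by $o(s)$, so it changes the joint law by $o(1)$ in total variation. After the replacement,
$$W_i=\Pi G_i,\qquad T_i=t_i^q+\|G_i-Y_ix_i-t_iY_ie_{j_i}\|_q^q.$$
As a function of $t_i$, the last term tends to zero in $C^1[1,2]$, in probability. Condition on everything except $t_1,\dots,t_N$. By the change of variables formula and Scheffé's lemma, the conditional law of $T_i$ tends to that of $t_i^q$ in total variation, in probability.

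The law of $(\text{seed},\sigma,W,T)$ is therefore within $o(1)$ of an ideal law in which $W_i=\Pi G_i$ and $T_i=t_i^q$. Extend the procedure arbitrarily to inputs that come from no dataset. Under the ideal law, $\sigma$ is independent of $(\text{seed},W,T)$ and $\widehat U_N\le C$. The expected number of evaluations is at most $\bar n+o(1)$, since this number never exceeds $\bar N$.

Hence (10) applies, under the ideal law, to the output clipped to $[0,C]$. The bounded loss $\min\{1,(\widetilde U/\widehat U_N-1)^2\}$ is at least $C^{-2}$ times the squared error of this clipped output. Its expectation under the true law is thus at least $c_q\mathcal R_q(N,\bar n)-o(1)$, which proves the claim for large $D$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

On $\mathcal E$, Theorem 1 gives $\int(A-A')^2d\mu\le Cd^{-2/q}$ for all $\theta$ simultaneously. Given $\Omega$, the difference $\check U(\theta)-\widehat U_N(\theta)$ is a sum of independent centred terms, each bounded by $1/(dN)$. Since the $\psi_{ij}$ are 1-Lipschitz, its variance is at most
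$$\frac2{dN}\int(A-A')^2\,d\mu\le\frac{C}{d^{1+2/q}N}.$$
As $d\ge c/4$, Bernstein's inequality and a union bound over $\Theta_\eta$ prove Theorem 4.

For the corollary, Hoeffding's inequality for U-statistics with values in $[0,1]$ [19] states that
$$\mathbb P\big(|\widehat U_N(\theta)-U(\theta)|>t\big)\le2e^{-2\lfloor N/2\rfloor t^2}.$$
Hence $\max_{\Theta_\eta}|\widehat U_N-U|\le\sqrt{\Lambda/(N-1)}$ with probability at least $1-\delta$. By (A3), the excess risk is at most $2\max_{\Theta_\eta}|\check U-U|+L\eta$. Combining this with the two deviation bounds gives the result. ∎
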